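# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR AN ACCELERATED FAILURE TIME CURE RATE MODEL WITH COMPACT PARAMETER SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ghosh and Krachey (2021) gave a posterior consistency theorem for a cure rate model with logistic incidence and an accelerated failure time latency whose error is a location mixture of normal densities. Their theorem concerns a correctly specified model with bounded covariates, a compact parameter space, and a prior whose support contains the truth. We give a short, self-contained proof under these assumptions. One elementary estimate of the mixture density both dominates the log likelihood and identifies the variance. The Weierstrass approximation theorem identifies the other parameters, and a comparison of two small balls, in the manner of Wald, finishes the argument. No tests, topology on densities, characteristic functions or uniform law of large numbers are used. The proof allows bounded follow-up under conditionally independent censoring, and it shows that the variance constraint in the original theorem is unnecessary.

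*Keywords and phrases:* Cure fraction; Identifiability; Normal mixture; Posterior consistency; Right censoring.

*AMS Classification:* 62G20; 62N02

## 1 Introduction

When some patients never relapse, a survival curve levels off above zero, as it does in the breast cancer trial studied by Farewell (1986). The mixture model of Berkson and Gage (1952) describes such data through a probability of being susceptible (the incidence) and a failure time distribution for susceptible subjects (the latency). Ghosh and Krachey (2021) combined a logistic incidence with an accelerated failure time latency having a normal mixture error, and called the result the CRAFT model. Their main theorem states that its posterior distribution is consistent when the parameters and covariates range over compact sets.

Their proof, the only one for this model that we know of, follows Ghosh and Ghosal (2006) and has three stages. Identifiability is obtained by differentiating log characteristic functions and applying a constraint on the variance of the mixing distribution. The topology on the parameters is then matched with the $L_1$ topology on densities. Finally, the Kullback–Leibler condition of Schwartz (1965) is checked. Parts of the last two stages are referred to Ghosh and Ghosal (2006) and Ghosal et al. (1999).

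An older approach bounds the log likelihood on small balls and takes a finite subcover. It is due to Wald (1949) and was extended to mixtures by Kiefer and Wolfowitz (1956); see Chen (2016) for an exposition. Its use for posterior distributions is also classical (Berk, 1966, 1970; Strasser, 1981). As for identifiability, Teicher (1963) used tail behavior to separate the components of finite normal mixtures, and Bruni and Koch (1985) treated continuous normal mixtures with unknown variances.

In this paper we borrow the covering argument, the tail argument, and the familiar expression of a normal mixture as a Laplace transform. Our contribution is to show that they reduce the whole CRAFT theorem to one identity and three short steps. Two features of the model make this possible. The cure fraction keeps the likelihood of a censored subject away from zero, so censored observations need no tail estimate. Also, the earliest failures already determine every parameter, including the cure fraction, so the plateau of the survival curve is never needed.

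Section 2 describes the model, Section 2.1 states the theorem, and Section 2.2 compares the proof with the available alternatives. Section 3 concludes. The complete proof is in Appendix A. Appendix B, which that proof does not use, allows the prior on the variance to reach down to zero.

## 2 The CRAFT Model on the Logarithmic Scale

A subject has a failure time $T\in(0,\infty]$, a censoring time $C\in[0,\infty]$ and a covariate $Z\in\mathbb R^d$. We observe $Z$, the log time $Y=\log\min(T,C)$, and the failure indicator $\Delta=I(T\le C,\ T<\infty)$. The parameter is $\theta=(\beta,\tilde\gamma,\sigma_\epsilon^2,H)$, where $H$ is a probability distribution on $\mathbb R$. For a fixed constant $k_0>0$, write
$$
\sigma^2=\frac{\sigma_\epsilon^2}{k_0+1},\qquad \tilde z=(1,z^\top)^\top,\qquad p_\theta(z)=\frac1{1+\exp(-\tilde\gamma^\top\tilde z)}.
$$
Given $Z=z$, the subject is cured ($T=\infty$) with probability $1-p_\theta(z)$. Otherwise $\log T=\beta^\top z+\mu+\sigma\xi$, where $\mu\sim H$ and $\xi\sim N(0,1)$ are independent.

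It helps to collect everything except $\sigma$ into one finite measure,
$$
\nu_{\theta,z}=p_\theta(z)\times\{\text{the law of }\beta^\top z+\mu\text{ when }\mu\sim H\}. \tag{2.1}
$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The subdensity and the survival function of $\log T$ are
$$
g_\theta(y\mid z)=\int\frac1\sigma\,\phi\Big(\frac{y-u}\sigma\Big)\,d\nu_{\theta,z}(u),\qquad
G_\theta(y\mid z)=1-\int\Phi\Big(\frac{y-u}\sigma\Big)\,d\nu_{\theta,z}(u), \tag{2.2}
$$
where the second formula also defines $G_\theta$ at $y=\pm\infty$. Subject $i$ contributes the log likelihood
$$
\ell_i(\theta)=\begin{cases}\log g_\theta(Y_i\mid Z_i),&\Delta_i=1,\\ \log G_\theta(Y_i\mid Z_i),&\Delta_i=0,\end{cases}
$$
and a prior $\Pi$ on the parameter space $\Theta$ yields the posterior
$$
\Pi_n(A)=\frac{\int_A\exp\{\sum_{i=1}^n\ell_i(\theta)\}\,d\Pi(\theta)}{\int_\Theta\exp\{\sum_{i=1}^n\ell_i(\theta)\}\,d\Pi(\theta)}. \tag{2.3}
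$$
This is the posterior obtained from Equation (2.8) of Ghosh and Krachey (2021), because the Jacobian of the logarithm does not involve $\theta$.

### 2.1 Consistency of the Posterior Distribution

Let $\theta_*=(\beta_*,\tilde\gamma_*,\sigma_{\epsilon*}^2,H_*)$ be the true parameter, and let $P$ and $E$ refer to the true law of the data.

**Definition 2.1.** The posterior is *consistent* at $\theta_*$ if $\Pi_n(U)\to1$ almost surely for every open neighborhood $U$ of $\theta_*$. We use the Euclidean topology for $(\beta,\tilde\gamma,\sigma_\epsilon^2)$ and the weak topology for $H$.

We make three assumptions.

**(B1)** The covariate $Z$ is bounded, and $\Theta=B\times\Gamma\times\Sigma\times\mathcal P(J)$. Here $B\subset\mathbb R^d$, $\Gamma\subset\mathbb R^{d+1}$, $\Sigma\subset(0,\infty)$ and $J\subset\mathbb R$ are compact, and $\mathcal P(J)$ is the set of probability distributions on $J$. Thus $\Theta$ is a compact metrizable space.

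**(B2)** The triples $(T_i,C_i,Z_i)$ are independent copies of $(T,C,Z)$. Given $Z$, the time $T$ is independent of $C$ and follows the model with parameter $\theta_*\in\Theta$.

**(B3)** $P(C>0)>0$, and the conditional law of $Z$ given $C>0$ is not concentrated on an affine hyperplane.

**Theorem 1.** *Assume (B1)–(B3), and suppose that $\Pi$ gives positive mass to every open neighborhood of $\theta_*$. Then the posterior is consistent at $\theta_*$. More precisely, for each open neighborhood $U$ of $\theta_*$ there is a constant $\kappa>0$ such that, almost surely,*
$$
\Pi_n(\Theta\setminus U)\le e^{-\kappa n}\quad\text{for all sufficiently large }n. \tag{2.4}
$$
*The condition on $\Pi$ holds, in particular, when the four components of $\theta$ are independent under $\Pi$, the supports of the first three contain $\beta_*$, $\tilde\gamma_*$ and $\sigma_{\epsilon*}^2$, and $H$ is a Dirichlet process whose base measure on $J$ has support containing that of $H_*$.*

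Theorem 1 of Ghosh and Krachey (2021) follows on taking
$$
U=\{\theta:\ |\beta-\beta_*|<\varepsilon,\ |\tilde\gamma-\tilde\gamma_*|<\varepsilon,\ |\sigma_\epsilon^2-\sigma_{\epsilon*}^2|<\varepsilon,\ H\in\mathcal N\},
$$
with $\mathcal N$ a weakly open neighborhood of $H_*$. Their compactness assumption (A1) gives (B1). Their sampling scheme and their assumption (A3) of correct specification give (B2). Their covariate has a Lebesgue density, so every hyperplane has probability zero and (B3) reduces to $P(C>0)>0$. This last condition is tacit in their paper, since without it the posterior equals the prior.

We have read their "base measure" as that of a Dirichlet process, as in Ghosh and Ghosal (2006). Any other prior with $H_*$ in its weak support is covered equally. We have also read a compact domain for the variance as a compact subset of $(0,\infty)$, because the density is undefined at zero. Appendix B covers a prior whose support includes zero.

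Two of their hypotheses are not needed. One is their assumption (A2), that zero is a possible covariate value. The other is the constraint $\operatorname{var}_H(\mu)=k_0\sigma^2$, which the truth and the prior may satisfy or not. Condition (B3) also admits binary covariates such as treatment indicators.

### 2.2 Comparison with Other Proofs

Relative to the original proof, the equivalence of topologies, the Kullback–Leibler support lemma and the appeal to Schwartz's theory all disappear. The identifiability argument no longer needs characteristic functions or the variance constraint.

The treatment of censoring also changes. The joint density in Equation (2.9) of Ghosh and Krachey (2021) omits the law of $C$, and its censored component is not integrable over time because the survival function has a positive limit. Their identification of the cure fraction lets the observed time tend to infinity, which is not possible when $C$ is bounded. Conditioning on $(Z,C)$ and working in the left tail avoids both difficulties.

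One could instead shorten the original proof by quoting a general theorem. The criterion of Bariletto et al. (2025) rests on Schwartz's theorem. The results for compact parameter spaces in Ghosh and Ramamoorthi (2003, Section 1.3) and Miller (2021, Theorem 3) proceed through uniform convergence or equicontinuity of the averaged log likelihood. Sriram and Ramamoorthi (2014) bound the numerator of (2.3) by fractional moments and treat the denominator separately. Each of these routes still requires identifiability and regularity to be checked for the censored CRAFT model. Below, both checks come from a single identity, and the general theorem is replaced by inequality (A.3) and the ordinary strong law.

## 3 Conclusion

Under (B1)–(B3), consistency of the CRAFT posterior at any point in the support of the prior follows from elementary properties of the normal kernel. The compact support of $H$ does the work previously assigned to the variance constraint. Some restriction of this kind is necessary, since a normal component of $H$ could otherwise be exchanged with the kernel.

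When follow-up is short, the cure fraction is identified by extrapolation within the model, and the theorem promises no useful precision at a given sample size. Like the original theorem, it concerns a fixed prior with bounded support. It does not cover untruncated normal priors or mixture grids that change with $n$.

## A Proof of Theorem 1

Write $\ell$ for the log likelihood of a generic subject, and let $z$ range over the support of $Z$. By (B1), all the measures $\nu_{\theta,z}$ live on one interval $[-M,M]$, their masses $p_\theta(z)$ are bounded away from $0$ and $1$, and $\sigma$ is bounded away from $0$ and $\infty$. Expanding the square in (2.2) gives the identity
$$
g_\theta(y\mid z)=\frac{e^{-y^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\int\exp\Big(\frac{yu-u^2/2}{\sigma^2}\Big)\,d\nu_{\theta,z}(u). \tag{A.1}
$$
The exponent under the integral is at most $(M|y|+M^2/2)/\sigma^2$ in absolute value. Hence there is a constant $K$, independent of $\theta$, $y$ and $z$, such that
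$$
\Big|\log g_\theta(y\mid z)+\frac{y^2}{2\sigma^2}\Big|\le K(1+|y|). \tag{A.2}
$$

**Lemma A.1.** *The function $\ell$ is continuous on $\Theta$, and $E\sup_\Theta|\ell|<\infty$.*

**Proof of Lemma A.1.** For fixed $(y,z)$, both $g_\theta$ and $G_\theta$ are positive, and each is the $H$-integral of a continuous function of $(\beta,\tilde\gamma,\sigma,\mu)$ on a compact set. Along a convergent sequence of parameters, the integrands converge uniformly in $\mu$ and the measures converge weakly, so the integrals converge. This proves continuity. It also shows that suprema and infima of $\ell$ are measurable, since they can be taken over countable dense subsets.

If $\Delta=0$, then $|\ell|$ is bounded by a constant, because $1-p_\theta(z)\le G_\theta\le1$. If $\Delta=1$, then (A.2) bounds $|\ell|$ by a constant multiple of $1+Y^2$, and
$$
E(Y^2;\Delta=1)\le E\int y^2g_{\theta_*}(y\mid Z)\,dy\le M^2+\sigma_*^2. \qquad\square
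$$

**Lemma A.2.** *If $\theta\ne\theta_*$, then $E\{\ell(\theta)-\ell(\theta_*)\}<0$.*

**Proof of Lemma A.2.** Put $R=\exp\{\ell(\theta)-\ell(\theta_*)\}$. By (B2),
$$
E(R\mid Z,C)=\int_{-\infty}^{\log C}g_\theta(y\mid Z)\,dy+G_\theta(\log C\mid Z)=1.
$$
Since $\log R\le R-1$, with equality only at $R=1$, we have $E\log R<0$ unless $R=1$ almost surely. We show that the latter forces $\theta=\theta_*$.

If $R=1$ almost surely, then
$$
0=E(\Delta|R-1|)=E\int_{-\infty}^{\log C}|g_\theta(y\mid Z)-g_{\theta_*}(y\mid Z)|\,dy.
$$
So for $P$-almost every $(z,c)$ with $c>0$, the continuous functions $g_\theta(\cdot\mid z)$ and $g_{\theta_*}(\cdot\mid z)$ agree on $(-\infty,\log c)$. Such pairs exist by (B3); take any one of them.

Dividing (A.2) by $y^2$ and letting $y\to-\infty$ gives $\sigma=\sigma_*$. Now fix $y_0<\log c$ and put $y=y_0-k\sigma^2$ in (A.1). With $w(u)=\exp\{(y_0u-u^2/2)/\sigma^2\}$, we obtain
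$$
\int e^{-ku}w(u)\,d\nu_{\theta,z}(u)=\int e^{-ku}w(u)\,d\nu_{\theta_*,z}(u),\qquad k=0,1,2,\dots.
$$
By the Weierstrass theorem, polynomials in $e^{-u}$ are uniformly dense in the continuous functions on $[-M,M]$. As $w$ is positive and continuous, it follows that $\nu_{\theta,z}=\nu_{\theta_*,z}$.

Comparing the total masses of these two measures, and then their means, yields
$$
\tilde\gamma^\top\tilde z=\tilde\gamma_*^\top\tilde z,\qquad
\beta^\top z+\int\mu\,dH(\mu)=\beta_*^\top z+\int\mu\,dH_*(\mu).
$$
These equations are affine in $z$, and $Z$ satisfies them almost surely on $\{C>0\}$. By (B3), $\tilde\gamma=\tilde\gamma_*$ and $\beta=\beta_*$. Finally, $\nu_{\theta,z}=\nu_{\theta_*,z}$ and (2.1) give $H=H_*$. $\square$

**Proof of Theorem 1.** Fix a metric for the topology of $\Theta$ and a point $\theta\notin U$. Let $V_r$ and $W_r$ be the open balls of radius $r$ about $\theta$ and $\theta_*$, respectively, and set
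$$
D_i(r)=\sup_{V_r}\ell_i-\inf_{W_r}\ell_i.
$$
By Lemma A.1 and dominated convergence, $ED_1(r)\to E\{\ell(\theta)-\ell(\theta_*)\}$ as $r\downarrow0$. By Lemma A.2 we can therefore fix $r$ with $ED_1(r)<0$. Restricting the denominator of (2.3) to $W_r$, which has positive prior mass, gives
$$
\Pi_n(V_r)\le\frac1{\Pi(W_r)}\exp\Big\{\sum_{i=1}^nD_i(r)\Big\}. \tag{A.3}
$$
By the strong law of large numbers, $\limsup_n n^{-1}\log\Pi_n(V_r)\le ED_1(r)<0$ almost surely. Finitely many such balls $V_r$ cover the compact set $\Theta\setminus U$, and summing over them proves (2.4).

For the last assertion of the theorem, independence leaves only the claim that $H_*$ lies in the weak support of the Dirichlet process. This is classical (Ferguson, 1973; Ghosh and Ramamoorthi, 2003), and we include the usual argument. Let $\alpha$ be the base measure and let $s>0$. Cover $J$ by finitely many disjoint intervals $I_j$ of length less than $s$ whose endpoints are not atoms of $H_*$.

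If $\alpha(I_j)=0$, then $H(I_j)=0$ almost surely, and $H_*(I_j)=0$ because the interior of $I_j$ misses the support of $\alpha$. The remaining masses $H(I_j)$ have a Dirichlet distribution with positive parameters, whose support is the whole simplex. Hence $\sum_j|H(I_j)-H_*(I_j)|<s$ with positive probability. On this event $H$ is within $s$ of $H_*$ in the Lévy–Prokhorov metric, which metrizes the weak topology. $\square$

## B Variances Near Zero

**Proposition B.1.** *Theorem 1 remains true if the compact set $\Sigma$ in (B1) is replaced by a bounded interval $(0,b]$.*

**Proof of Proposition B.1.** The constant $M$ of Appendix A does not depend on $\Sigma$. Let $\rho=P(\Delta=1,\ Y<-M-1)$, which is positive because $P(C>0)>0$ and $g_{\theta_*}>0$. When $\sigma\le1$, every subject has $\ell_i(\theta)\le\log(1/\sigma)$. A subject with $\Delta_i=1$ and $Y_i<-M-1$ has $\ell_i(\theta)\le\log(1/\sigma)-1/(2\sigma^2)$. Almost surely, such subjects eventually form a fraction at least $\rho/2$ of the sample, and then
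$$
\frac1n\sum_{i=1}^n\ell_i(\theta)\le\log\frac1\sigma-\frac{\rho}{4\sigma^2}\qquad\text{for all }\theta\text{ with }\sigma\le1. \tag{B.1}
$$

For $0<a<\sigma_*$, the set $\Theta_a=\{\theta:\sigma\ge a\}$ is a compact neighborhood of $\theta_*$. Put $W=\Theta_{\sigma_*/2}$. Lemma A.1 and the strong law give a constant $L$ such that, almost surely, $\inf_W n^{-1}\sum_i\ell_i\ge-L$ for all large $n$. Choose $a<\min(1,\sigma_*)$ so small that the right side of (B.1) is at most $-L-1$ whenever $\sigma<a$. Almost surely, for all large $n$ the likelihood is then bounded on $\Theta$, so that (2.3) is well defined, and
$$
\Pi_n(\Theta\setminus U)\le\frac{e^{-n}}{\Pi(W)}+\Pi_n(\Theta_a\setminus U\mid\Theta_a).
$$
The last term is a posterior probability under the prior $\Pi(\cdot\mid\Theta_a)$, and it decays exponentially by Theorem 1. $\square$
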